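# Optimal Quantile Estimation for Smooth Coefficient Models With Singular Designs

Claude

*Autonomous unpublished manuscript*

We study smooth coefficient quantile regression when the conditional second moment matrix of the regressors may be singular at some or all values of the smoothing variable. We assume bounded covariates, Hölder coefficient functions of order $s>d/2$ in $d$ smoothing variables, and conditional densities that are bounded, Lipschitz in the response, and bounded below at the quantile. For conditionally independent responses and an arbitrary design, we construct pseudo-responses that carry every linear procedure of mean regression over to quantile regression. This determines, up to constants, the minimax mean squared error of each coefficient value for every design and sample size. For designs without isolated points, the resulting estimator has asymptotic minimax efficiency of at least 80%. For geometrically $\beta$-mixing time series, the risk bound loses at most a factor of order $\log n$. We give exact rates for a class of isolated singularities and for a class of designs of rank one everywhere. We also exhibit a design with a polynomial optimal rate at which local polynomial quantile estimators of every order, with any nonrandom vanishing bandwidth, are inconsistent.

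KEY WORDS: Design adaptation; Identification; Local polynomial fitting; Minimax efficiency; Nonlinear time series; Quantile regression; Varying coefficients.

## 1. INTRODUCTION

Since Koenker and Bassett (1978), regression quantiles have become a standard way to describe how covariates move the center and the tails of a response. One of their most common nonparametric forms is the smooth coefficient model, in which the $\tau$th conditional quantile of $Y_t$ is

$$q_\tau(U_t,X_t)=X_t'a(U_t). \tag{1}$$

Here $U_t\in[0,1]^d$ is the smoothing variable, $X_t\in\mathbb R^p$ is a vector of regressors, and $a=(a_1,\dots,a_p)'$ is unknown. We write $\rho_\tau(y)=y(\tau-I_{\{y<0\}})$ and $\psi_\tau(y)=\tau-I_{\{y<0\}}$.

Cai and Xu (2008) estimated $a(u_0)$ from time series data by local polynomial fitting, which they chose for its minimax efficiency and its adaptation to the design. Their theory requires

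$$\Omega(u_0)=E(X_tX_t'\mid U_t=u_0)$$

to be positive definite, a condition that they describe as necessary and sufficient for identification. Nonsingularity conditions of this type also underlie Honda (2004), Kim (2007), Kai, Li, and Zou (2011), Cai and Xiao (2012), the series theory of Belloni, Chernozhukov, Chetverikov, and Fernández-Val (2019), and the recent $L_2$ minimax theory in arXiv:2612.46890.

The rank condition is necessary if the values of $a$ at different points are unrelated. Once $a$ is smooth, it is no longer necessary, and it fails in ordinary situations. It fails at zero in an autoregression whose smoothing variable is also a regressor. It fails everywhere if $p\ge2$ and the regressors are functions of the smoothing variable, as with spatial covariates indexed by location. This raises two questions. How accurately can a coefficient be estimated from a given design? Is there one method that is efficient for all designs?

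For Gaussian mean regression, Donoho (1994) answered both questions with an estimator that is linear in the responses; see also Armstrong and Kolesár (2018). That solution does not carry over directly. The score $\psi_\tau$ responds to an error in the fitted quantile in proportion to the conditional density, which is unknown and may change arbitrarily between observations. Weights designed to cancel the other coefficients therefore fail to cancel them. In a singular design, all of the information may lie in such cancellations.

In this article we overcome this difficulty for bounded covariates, Hölder smoothness $s>d/2$, and conditional densities that are bounded, Lipschitz, and bounded below at the quantile. For conditionally independent responses, we construct pseudo-responses whose errors have a second moment matrix bounded by a constant times the identity, whatever the design. No such construction exists when $s<d/2$. Applying Donoho's weights to the pseudo-responses gives the minimax risk up to constants for every design. When no design point is isolated, it gives the risk asymptotically within a factor of $5/4$. The same constant underlies Fan's (1993) efficiency bound for local linear mean regression at regular designs. The bound up to constants extends to geometrically $\beta$-mixing series at the cost of a logarithm. Local polynomial fitting does not share these properties: it can be inconsistent for an identified coefficient.

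The closest reduction of quantile regression to mean regression that we know of is that of Brown, Cai, and Zhou (2008) and Cai and Zhou (2009). They used medians of bins for a single regression function, with equally spaced points and identically distributed errors. Particular degenerate designs in mean regression were studied by Gaïffas (2005), Phillips, Li, and Gao (2017), and Datta and Stein (2025), the last of whom identify a constant slope from the roughness of a regressor. Our construction borrows three ideas:

- repeated removal of high-leverage points (Dunagan and Vempala 2004);
- separate subsamples for separate nuisance estimates (Newey and Robins 2018);
- bias correction one resolution at a time (Robins, Li, Tchetgen, and van der Vaart 2008).

Section 2 describes the procedure, and Section 3 introduces three singular designs. Section 4 states the results, and Section 5 concludes. The Appendix contains the proofs.

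## 2. MODELING PROCEDURES

We write $\|\cdot\|$ for the Euclidean or operator norm. The Hölder norm $\|\cdot\|_s$ controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants of exponent $s-\lceil s\rceil+1$ of the highest ones. Let

$$\mathcal H=\{a:\max_k\|a_k\|_s\le L\},\qquad q_a=\{X_t'a(U_t)\}_{t=1}^n .$$

We write $q$ for the value of $q_a$ at the true $a$, and we scale the regressors so that $|X_{tk}|\le1$.

### 2.1 Pseudo-Responses

Let $s>d/2$ and $\gamma=\min(s/d,1)$. Fix an integer $J\ge2$ such that $\eta=1/(2J)$ satisfies

$$\eta\le(\gamma-1/2)(1/2-\eta). \tag{2}$$

The following steps are applied to a set of $m$ observations, starting with $m=n$. If $m$ is less than a constant $m_0=m_0(s,d,p)$, we set their pseudo-responses to zero and stop. Otherwise, define

$$k_j=m^{1/2+\eta-j\eta},\qquad b_j=k_j^{-1/2},\qquad j=0,\dots,J.$$

Thus $k_j$ decreases from $m^{1/2+\eta}$ to $m^\eta$.

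*Step 1 (groups).* At level $j$, divide $[0,1]^d$ into dyadic cubes of side $\delta_j$, where $\delta_j\le(k_j/m)^{1/d}<2\delta_j$. List the observations so that those in any one cube, at any level, are consecutive. Cut the list between different level-$j$ cubes, and also at all multiples of $\lfloor k_l\rfloor$ for $l\le j$. The pieces are the level-$j$ groups. They are nested, each has at most $k_j$ members, and there are $O(m/k_j)$ of them.

Let $z_t$ be the vector with entries $\lfloor mX_{tk}U_t^\alpha\rfloor$, where $k\le p$ and $\alpha$ runs over the multi-indices with $|\alpha|<s$.

*Step 2 (screening).* The leverage of observation $t$ in a group is $z_t'(\sum_i z_iz_i')^+z_t$, where the sum is over the current members of the group. As long as some observation has leverage above $(\log m)^2/k_j$ in its level-$j$ group for some $j$, set it aside and recompute the leverages. The observations that remain form a *batch*. Those set aside are treated as a new sample, beginning again at Step 1.

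In the next two steps, vectors are indexed by the batch. Let $V_j$ be the space of vectors that have the form $z_t'\theta$ on each level-$j$ group, with $\theta$ depending on the group. Let $P_j$ be the orthogonal projection onto $V_j$. Then

$$V_0\subset\cdots\subset V_J,\qquad (P_j)_{tt}\le(\log m)^2/k_j. \tag{3}$$

For a diagonal matrix $Z$, let $\mathrm{inv}_j(Z)=(P_jZP_j)^+$ if $P_jZP_j\succeq P_j/\log m$, and let $\mathrm{inv}_j(Z)=0$ otherwise.

*Step 3 (pilot and density weights).* Give the observations independent random labels. Each of the labels $\circ,0,\dots,J$ has probability $1/\log m$. The label $*$ has the remaining probability, which is at least $1/2$ by the choice of $m_0$. For a label $\ell$, let $D_\ell$ be the diagonal matrix with entries $I(t\text{ has label }\ell)/P(\text{label }\ell)$.

Let $\tilde q$ minimize $\sum_t(D_\circ)_{tt}\rho_\tau(Y_t-v_t)$ over $v\in V_0$. Replace $\tilde q$ by zero if $\|\tilde q\|_\infty>m$. Define

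$$\widehat F_j=D_j\,\mathrm{diag}\{I(|Y_t-\tilde q_t|\le b_j)/(2b_j)\},\qquad \widehat H_j=\mathrm{inv}_j(\widehat F_j).$$

*Step 4 (corrections).* Starting from $r_0=D_*\{\psi_\tau(Y_t-\tilde q_t)\}_t$, compute

$$\Delta_j=\widehat H_jr_j,\qquad r_{j+1}=r_j-\widehat F_j\Delta_j,\qquad j=0,\dots,J. \tag{4}$$

The pseudo-responses of the batch are $Y^*=\tilde q+\sum_{j=0}^J\Delta_j$.

*Remark 1.* The pilot is a piecewise polynomial quantile fit, and each $\Delta_j$ is a Newton step on a finer partition. The density bandwidth $b_j$ widens as the groups shrink. Coarse components of the pilot error are large and need density weights with little bias. Fine components are small and tolerate crude weights. No individual conditional density is estimated consistently.

### 2.2 Estimate of the Coefficients

Let $\mathcal A$ be a convex, symmetric subset of $\mathcal H$ that is closed in the uniform norm. Let $T$ be a linear functional that is continuous on $\mathcal A$ in that norm and is not identically zero there. The main case is $\mathcal A=\mathcal H$ and $T(a)=a_k(u_0)$. Other choices of $\mathcal A$ allow some coefficients to be smoother than others.

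Let $f_0$ be a lower bound for the conditional densities at the quantile, and put $\sigma^2=\tau(1-\tau)/f_0^2$. Define

$$\mathcal R_n^2=\max_{a\in\mathcal A}\frac{\sigma^2T(a)^2}{\sigma^2+\|q_a\|^2}. \tag{5}$$

The maximum exists because $\mathcal A$ is compact. Let $a^\dagger$ be a maximizer with $T(a^\dagger)>0$. Our estimator is

$$\widehat T=w'Y^*,\qquad w=\frac{T(a^\dagger)\,q_{a^\dagger}}{\sigma^2+\|q_{a^\dagger}\|^2}. \tag{6}$$

These are the minimax linear weights of Donoho (1994). Given $\mathcal A$, $T$, and $\sigma$, they depend on the data only through the covariates.

## 3. EXAMPLES

In these examples $u_0$ is an interior point, and $U_t$ has density $f_U$.

*Example 1 (an isolated singularity).* Suppose that, uniformly over $v\in\mathbb R^p$ and $u$ near $u_0$,

$$f_U(u)\,v'\Omega(u)v\asymp\sum_{j=1}^p\|u-u_0\|^{2\kappa_j}\{\Gamma(u)v\}_j^2 .$$

Here $\kappa_j\ge0$, the entries of $\Gamma$ have finite Hölder norm of order $s$, and $\Gamma(u_0)$ is invertible. Let $T(a)=\lambda'a(u_0)$ with $\lambda\ne0$. Let $\kappa$ be the largest $\kappa_j$ for which the $j$th entry of $\lambda'\Gamma(u_0)^{-1}$ is nonzero.

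For instance, take a bounded autoregression with $X_t=(Y_{t-1},Y_{t-2})'$ and smoothing variable $Y_{t-1}$. Near zero, let the density of $Y_{t-1}$ and the conditional variance of $Y_{t-2}$ given $Y_{t-1}$ be bounded away from zero and infinity. Then the first coefficient at zero has $\kappa=1$.

*Example 2 (rank one everywhere).* Let $f_U$ be bounded away from zero and infinity, let $X_t=(1,x(U_t))'$, and let $T(a)=a_2(u_0)$. Then $\Omega(u)$ has rank one for every $u$. Suppose that $x$ has exact roughness $\nu\in(0,s)$. By this we mean that $\|x\|_\nu<\infty$ and that, for some $c>0$ and every cube $Q\subset[0,1]^d$ of side $\delta$,

$$\inf_{\deg\pi<s}\int_Q(x-\pi)^2\ge c\,\delta^{2\nu+d}, \tag{7}$$

where the infimum is over polynomials. For noninteger $\nu$ and large $B$, any nonzero multiple of the Weierstrass function $\sum_{j\ge1}B^{-j\nu}\cos(B^ju_1)$ has this property.

*Example 3 (a test of local polynomial fitting).* Let $d=1$, $u_0=1/2$, $\kappa>s$, and $x(u)=(u-u_0)_+^s/2$. Let $U_t$ be uniform, and let $S_t=\pm1/2$ be an independent symmetric sign. Put

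$$X_t=\bigl(1,\;x(U_t)+|U_t-u_0|^\kappa S_t\bigr)',\qquad T(a)=a_2(u_0).$$

Here $\Omega(u)$ is positive definite except at $u_0$. This is a case of Example 1, in which $\Gamma(u)$ has rows $(1,x(u))$ and $(0,1)$.

## 4. FINITE-SAMPLE AND ASYMPTOTIC RESULTS

*Assumptions:*

- (C1) Model (1) holds with $a\in\mathcal H$ and $s>d/2$.
- (C2) $U_t\in[0,1]^d$ and $\max_k|X_{tk}|\le1$.
- (C3) The conditional density $f_t$ of $Y_t$ is bounded by $L$ and has Lipschitz constant at most $L$. Also, $f_t(q_t)\ge f_0>0$.
- (C4) The design $\{(U_t,X_t)\}_{t=1}^n$ is fixed, or conditioned on, and the $Y_t$ are independent given it.

There is no condition on the rank or spacing of the design, or on how $f_t$ varies with $t$. In Theorems 1–3, $c$ and $C$ are positive constants that depend only on $s,d,p,\tau,f_0$, and $L$.

For the lower bounds, (C3) must allow some freedom. Fix a Lipschitz density $g$ that has $\tau$th quantile zero and equals $f_0$ near zero. We assume that $L$ exceeds both the maximum and the Lipschitz constant of $2g(2\,\cdot)$.

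Let $\psi=\{\psi_\tau(Y_t-q_t)\}_t$. Under (C4), its entries are independent with mean zero and variance $\tau(1-\tau)$. For $w\in\mathbb R^n$ with ordered magnitudes $w_{(1)}\ge\cdots\ge w_{(n)}$, put

$$[w]^2=\sum_{i=1}^n\frac{w_{(i)}^2}{\log(1+i)}.$$

Then $[w]\le2\|w\|$. Moreover, $[w]\to0$ whenever $\|w\|$ is bounded and $\|w\|_\infty\to0$.

**Theorem 1.** Under (C1)–(C4), for every $n$ and every design,

$$Y^*=q+H\psi+R,$$

where $H$ is a nonrandom symmetric matrix with $\|H\|\le1/f_0$. For every $w\in\mathbb R^n$,

$$E(w'R)^2\le C[w]^2,\qquad \|Hw\|_\infty\le C[w].$$

In particular, $E(Y^*-q)(Y^*-q)'\preceq CI$.

By Lindeberg's theorem, if $\|w\|_\infty/\|w\|\to0$, then $w'(Y^*-q)/\|w\|$ is asymptotically normal with mean zero and variance at most $\sigma^2$. Thus a linear smoother with such weights, applied to $Y^*$, has to first order the bias that it has in mean regression and at most the classical quantile variance.

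*Remark 2.* When $s<d/2$, no statistic $Y^*$ satisfies $E(Y^*-q)(Y^*-q)'\preceq CI$ for all designs and all laws in the model. This is proved in the Appendix.

Let $\mathcal M_n$ be the minimax mean squared error for $T(a)$. The infimum is over all estimators, and the supremum is over $a\in\mathcal A$ and all densities satisfying (C3). A sequence of designs has *no isolated points* if, for every $\varepsilon>0$,

$$\min_{t\le n}\#\{i\le n:\|U_i-U_t\|+\|X_i-X_t\|\le\varepsilon\}\to\infty. \tag{8}$$

By compactness of the support, (8) holds almost surely for independent draws from any fixed law satisfying (C2).

**Theorem 2.** Assume (C1)–(C4).

(a) For every $n$ and every design,
$$c\,\mathcal R_n^2\le\mathcal M_n\le\sup E\{\widehat T-T(a)\}^2\le C\,\mathcal R_n^2 .$$

(b) For every sequence of designs satisfying (8),
$$\{4/5-o(1)\}\,\mathcal R_n^2\le\mathcal M_n\le\sup E\{\widehat T-T(a)\}^2\le\{1+o(1)\}\,\mathcal R_n^2 .$$

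We turn to stationary sequences, in which $U_t$ and $X_t$ may contain lagged responses. Conditions (C1) and (C3) now refer only to the law of $Y_t$ given $(U_t,X_t)$. Let $\mu$ be the law of $(U_t,X_t)$, and define

$$\|a\|_\mu^2=E\{a(U_t)'\Omega(U_t)a(U_t)\},\qquad \mathcal R_n^2(\mu)=\max_{a\in\mathcal A}\frac{\sigma^2T(a)^2}{\sigma^2+n\|a\|_\mu^2}.$$

**Theorem 3.** Let $\{(U_t,X_t,Y_t)\}$ be strictly stationary and satisfy (C1)–(C3) with $a\in\mathcal A$.

(a) For independent observations, $E\{\widehat T-T(a)\}^2\le C\mathcal R_n^2(\mu)$. Every estimator, even one that uses $\mu$, has maximum risk at least $c\mathcal R_n^2(\mu)$.

(b) Let $\beta(\cdot)$ be the $\beta$-mixing coefficients, and let $1\le\ell\le n$. Compute (6) from every $\ell$th observation, and truncate it to the interval $T(\mathcal A)$. Its mean squared error is at most
$$C\{\ell+n^2\beta(\ell)\}\,\mathcal R_n^2(\mu).$$
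Under geometric mixing, taking $\ell$ to be a large multiple of $\log n$ gives $O\{\mathcal R_n^2(\mu)\log n\}$.

(c) $\mathcal R_n(\mu)\to0$ if and only if $T(a)=0$ for every $a\in\mathcal A$ such that $\Omega(U_t)a(U_t)=0$ almost surely.

The condition in (c) says exactly that the quantile surface determines $T(a)$ within $\mathcal A$, and it replaces the rank condition. For independent or geometrically mixing data, every identified coefficient value is therefore estimated consistently, without knowledge of $\mu$.

**Theorem 4.** Let $\mathcal A=\mathcal H$. In Example 1,
$$\mathcal R_n(\mu)\asymp n^{-s/(2s+2\kappa+d)}.$$
In Example 2,
$$\mathcal R_n(\mu)\asymp n^{-s(s-\nu)/\{2s^2+d(s-\nu)\}}.$$

For $s=2$ and $d=1$, the usual rate is $n^{-2/5}$. It becomes $n^{-2/7}$ for the autoregressive design in Example 1. It becomes $n^{-6/19}$ in Example 2 with $\nu=1/2$, although $\Omega$ is then nowhere invertible.

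Finally, consider the estimator of Cai and Xu (2008). It is the component $\widehat\theta_0$ of a minimizer of

$$\sum_{t=1}^n\rho_\tau\Bigl(Y_t-\sum_{i=0}^rX_t'\theta_i(U_t-u_0)^i\Bigr)K\{(U_t-u_0)/h\}. \tag{9}$$

We take $K$ to be bounded, nonnegative, supported on $[-1,1]$, and bounded away from zero near the origin. Ties are broken using only the observations in the window.

**Theorem 5.** Let $s>1/2$. For the design of Example 3, there are two laws of independent observations satisfying (C1)–(C3) with the following property. For every order $r$, every such kernel, and every nonrandom sequence $h\to0$, the estimator of $a_2(u_0)$ from (9) is inconsistent under at least one of the two laws.

By Theorems 3 and 4, the estimator (6) converges at the optimal rate $n^{-s/(2s+2\kappa+1)}$ under both laws.

## 5. CONCLUSION

Under (C1)–(C4), the accuracy attainable for a smooth quantile coefficient is given by (5), whether or not the design is singular. One transformation of the responses, followed by linear weighting, attains it for all designs.

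Several questions remain. We do not know whether the logarithmic loss in Theorem 3(b) is necessary, and we have not treated $s=d/2$. The transformation needs only a lower bound on the smoothness, but the weights (6) use the class $\mathcal A$, so adaptation to that class deserves study. Finally, the tuning constants in Section 2.1 were chosen for the proofs, and we have not examined numerical performance.

## APPENDIX: PROOFS OF THEOREMS

The three lemmas concern one application of Steps 1–4 to $m$ observations. We write $A\lesssim B$ for $A\le C(\log m)^CB$. For a random vector or scalar, put $\|Z\|_{L^2}=(E\|Z\|^2)^{1/2}$. Let $F=\mathrm{diag}\{f_t(q_t)\}$ and $e=q-\tilde q$.

**Lemma A.1.**

(a) If $m_0$ is large enough, Step 2 sets aside at most $m/2$ observations.

(b) For each $a\in\mathcal H$, there are $v_j\in V_j$ with $\|q_a-v_j\|_\infty\le Ck_j^{1/2}m^{-1/2-\eta}$. For $j=0$ this bound is $Cb_0$.

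(c) If $A=P_j$ or $A=\mathrm{inv}_j(Z)$, then $\|Av\|_\infty\le(\log m)^3\|v\|_\infty$.

*Proof.* (a) Let $N$ be the dimension of $z_t$. Consider the product of the nonzero eigenvalues of $\sum z_iz_i'$ in a level-$j$ group. It is a sum of principal minors of an integer matrix, so it lies between $1$ and $(Nm^3)^N$.

Removing a point of leverage $\lambda<1$ preserves the rank and multiplies this product by $1-\lambda$. Removing a point of leverage one lowers the rank, which can happen at most $N$ times. Hence the group causes at most $N+Ck_j/\log m$ removals. Summing over groups and levels gives at most $Cm^{1-\eta}+Cm/\log m$ removals.

(b) On each cube, replace $a$ by a Taylor polynomial. Its coefficients in the monomials $u^\alpha$ are bounded, so the rounding in $z_t$ costs $O(1/m)$. The total error is $O\{(k_j/m)^\gamma\}$. Because $k_j/m\le m^{-(1/2-\eta)}$, the bound follows from (2).

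(c) The matrix $A=P_jAP_j$ is block diagonal, with blocks of size at most $k_j$, and $\|A\|\le\log m$. By (3), each entry is at most $(\log m)^3/k_j$ in absolute value. ∎

Let $N_j$ be $\widehat F_j$ minus its conditional mean given all labels and the responses labeled $\circ$. Define $B_j$ by

$$\widehat F_j=D_jF+B_j+N_j .$$

Given all labels and all responses not labeled $j$, the diagonal entries of $N_j$ are independent and centered. Their magnitudes and variances are both $\lesssim1/b_j$.

**Lemma A.2.** For any fixed $A>0$ and all large $m$, the following bounds hold for every $j$ with probability at least $1-m^{-A}$:

$$\|e\|_\infty\lesssim b_0,\qquad \|B_j\|\lesssim b_j,\qquad \|P_jN_jP_j\|\lesssim b_j^{1/2},$$

$$\|P_j(D_\ell-I)FP_j\|\lesssim b_j\quad\text{for every label }\ell .$$

*Proof.* In a level-$j$ group, let $o_t'$ be the rows of a matrix whose columns are an orthonormal basis of the restriction of $V_j$. Then $\sum o_to_t'=I$ and $\|o_t\|^2\lesssim1/k_j$.

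Let $Z_t$ be independent and centered, with magnitudes and variances $\lesssim M$, where $M\le k_j$. Bernstein's inequality, applied to each entry, gives

$$\Bigl\|\sum_tZ_to_to_t'\Bigr\|\lesssim(M/k_j)^{1/2} \tag{A.1}$$

outside an event of probability $m^{-A-2}$. Taking $M=1/b_j$ and $M=1$, and a union bound over the $O(m)$ groups, gives the last two assertions. The same argument gives $\sum(D_\circ)_{tt}o_to_t'\succeq I/2$ in every level-0 group.

Fix labels with this last property and a level-0 group. Put

$$Q(\theta)=\sum_t(D_\circ)_{tt}\{\rho_\tau(Y_t-v_{0t}-o_t'\theta)-\rho_\tau(Y_t-v_{0t})\}.$$

If $|y|+|v_{0t}-q_t|\le f_0/(2L)$, then (C3) gives

$$E\{\rho_\tau(Y_t-v_{0t}-y)-\rho_\tau(Y_t-v_{0t})\}\ge f_0y^2/4-L|v_{0t}-q_t||y| .$$

By Lemma A.1(b), the Euclidean norm of $q-v_0$ on the group is bounded. Thus, for $\|\theta\|=(\log m)^2$ and large $m$,

$$EQ(\theta)\ge f_0\|\theta\|^2/8-C(\log m)\|\theta\|.$$

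Because $\sum\|o_t\|^2$ is bounded, symmetrization, contraction, and the bounded differences inequality give

$$\sup_{\|\theta\|\le(\log m)^2}|Q(\theta)-EQ(\theta)|\le C(\log m)^{7/2}$$

outside an event of probability $m^{-A-2}$. Hence $Q$ is positive on the sphere of radius $(\log m)^2$. As $Q$ is convex and $Q(0)=0$, every minimizer lies inside that sphere. This gives $\|e\|_\infty\lesssim b_0$.

Finally, the Lipschitz condition gives $\|B_j\|\lesssim b_j+\|e\|_\infty\lesssim b_j$. ∎

**Lemma A.3.** Let $H=(P_JFP_J)^+$. For every unit vector $w$,

$$\|w'(Y^*-q-HD_*\psi)\|_{L^2}\lesssim m^{-\eta/4}.$$

*Proof.* Every random quantity below is bounded by a fixed power of $m$, up to a constant. We may therefore assume that $m$ is large. Taking $A$ large in Lemma A.2, we may also use any relation that holds on its event, at an added cost of at most $1/m$ in $L^2$ norm. Conditional variances are always computed without restricting to that event.

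Put

$$G=D_*F,\qquad H_j=\mathrm{inv}_j(G),\qquad E_j=\widehat F_j-G=N_j+B_j+(D_j-D_*)F .$$

On the event of Lemma A.2, $\|P_jE_jP_j\|\lesssim b_j^{1/2}$. Because $P_jFP_j\succeq f_0P_j$, both $H_j$ and $\widehat H_j$ are then true inverses on $V_j$.

*Step 1: The adjoint recursion.* Define $W_{J+1}=0$ and

$$W_j=W_{j+1}+\widehat H_j(w-\widehat F_jW_{j+1}).$$

Backward induction in (4) gives $w'\sum_{l\ge j}\Delta_l=W_j'r_j$. Therefore

$$w'(Y^*-q)=W_0'r_0-w'e. \tag{A.2}$$

The vector $W_j$ depends only on which observations carry each of the labels $\circ,j,\dots,J$, and on their responses. It satisfies $P_j\widehat F_jW_j=P_jw$. With $\xi_j=P_jE_jW_j$, this reads

$$P_j(GW_j-w)=-\xi_j. \tag{A.3}$$

Since $W_j-W_{j+1}\in V_j\subset V_{j+1}$, it follows that

$$W_j-W_{j+1}=H_j(\xi_{j+1}-\xi_j),\qquad j<J. \tag{A.4}$$

*Step 2: Expansion of $\xi_j$.* Let

$$\widetilde W_j=W_{j+1}+H_j(w-GW_{j+1}).$$

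This vector does not involve the responses labeled $j$. We prove by backward induction that

$$\|W_j\|_{L^2}+\|\widetilde W_j\|_{L^2}\lesssim1,\qquad \|\xi_j\|_{L^2}\lesssim b_j^{1/2},\qquad \|\xi_j-P_jN_j\widetilde W_j\|_{L^2}\lesssim b_j. \tag{A.5}$$

Suppose that $\|W_{j+1}\|_{L^2}\lesssim1$. Then $\|\widetilde W_j\|_{L^2}\lesssim1$. Because $P_jG\widetilde W_j=P_jw$, equation (A.3) gives $W_j=\widetilde W_j-H_j\xi_j$. Hence

$$\xi_j=P_jN_j\widetilde W_j+P_jB_j\widetilde W_j+P_j(D_j-D_*)F\widetilde W_j-(P_jE_jP_j)H_j\xi_j. \tag{A.6}$$

The first term has conditional second moment

$$\sum_t(P_j)_{tt}\,\mathrm{var}\{(N_j)_{tt}\}\,\widetilde W_{jt}^2\lesssim b_j\|\widetilde W_j\|^2 .$$

The second term has $L^2$ norm $\lesssim b_j$.

In the third term, split $\widetilde W_j$ into $W_{j+1}$ and an element of $V_j$. The latter contributes $\lesssim b_j$ by Lemma A.2. For the former, condition on which observations carry each of the labels $\circ,j+1,\dots,J$, and on their responses. This fixes $W_{j+1}$. The diagonal entries of $D_j-D_*$ remain independent, with variances $\lesssim1$. They are also centered, because the conditioning multiplies the probabilities of the labels $j$ and $*$ by the same factor. By (3), the conditional second moment is $\lesssim b_j^2\|W_{j+1}\|^2$.

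The matrix multiplying $\xi_j$ in the last term has norm $\lesssim b_j^{1/2}\le m^{-\eta/4}$, so its norm is below $1/2$ for large $m$. Thus (A.6) gives $\|\xi_j\|_{L^2}\lesssim b_j^{1/2}$, and the last term then has $L^2$ norm $\lesssim b_j$. Together with $W_j=\widetilde W_j-H_j\xi_j$, this proves (A.5).

We also have $W_J=\widehat H_Jw$ and $\|\widehat H_J-H\|\lesssim b_J^{1/2}$. Summing (A.4) gives

$$\|W_0-Hw\|_{L^2}\lesssim b_J^{1/2}=m^{-\eta/4}. \tag{A.7}$$

*Step 3: Cancellation of the pilot error.* Write $e=\sum_{j=0}^Je_j+(q-v_J)$, where $e_0=v_0-\tilde q$ and $e_j=v_j-v_{j-1}$. Then $e_j\in V_j$. Lemmas A.1 and A.2 give

$$\|e_j\|_\infty\lesssim b_0,\qquad b_j\|e_j\|\lesssim m^{-\eta/2},\qquad \|q-v_J\|\lesssim m^{-\eta/2}.$$

For the middle bound, we used $m^{1/2}b_0^2=m^{-\eta}$ when $j=0$, and $k_{j-1}/k_j=m^\eta$ when $j\ge1$. By (A.3) and (A.4),

$$e_j'(GW_0-w)=-e_j'\xi_j+\sum_{l<j}(H_lGe_j)'(\xi_{l+1}-\xi_l).$$

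This is a sum of boundedly many terms $v'\xi_l$ with $l\le j$. No level finer than $j$ appears. Each $v$ depends only on the labels and the pilot. By Lemma A.1(c), it satisfies $\|P_lv\|_\infty\lesssim b_0$, and also $\|v\|\lesssim\|e_j\|$.

The variable $v'P_lN_l\widetilde W_l$ is conditionally centered, with variance

$$\lesssim(b_0^2/b_l)\|\widetilde W_l\|^2\le b_0\|\widetilde W_l\|^2 .$$

By (A.5) and $b_l\le b_j$, the rest of $v'\xi_l$ has $L^2$ norm $\lesssim m^{-\eta/2}$. The term involving $q-v_J$ is bounded by the Cauchy–Schwarz inequality. Since $b_0^{1/2}\le m^{-\eta/4}$, we obtain

$$\|e'(GW_0-w)\|_{L^2}\lesssim m^{-\eta/4}. \tag{A.8}$$

*Step 4: The main subsample.* Condition on all labels and all responses not labeled $*$. This fixes $W_0$ and $e$. By (C3),

$$r_0=Ge+D_*(\psi+\chi+\zeta).$$

Here $\chi$ is conditionally nonrandom with $|\chi_t|\le Le_t^2$. The $\zeta_t$ are conditionally independent and centered, with variances at most $L|e_t|$. By (A.2),

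$$w'(Y^*-q-HD_*\psi)=e'(GW_0-w)+(W_0-Hw)'D_*\psi+W_0'D_*\chi+W_0'D_*\zeta .$$

The first two terms are bounded by (A.8) and (A.7). The third has $L^2$ norm $\lesssim m^{1/2}b_0^2=m^{-\eta}$. The fourth has $L^2$ norm $\lesssim b_0^{1/2}$. ∎

### Proof of Theorem 1

Let $m_1=n,m_2,\dots$ be the sizes of the successive samples in Section 2.1. Then $m_{i+1}\le m_i/2$. Let $w^i$ be the restriction of $w$ to the $i$th batch. A final sample of size less than $m_0$ also counts as a batch.

Let $H$ be block diagonal, with the blocks of Lemma A.3 and a zero block for that final sample. Then $\|H\|\le1/f_0$.

The final sample contributes at most $C\|w^i\|$ to $|w'R|$. The variables $(w^i)'H(D_*-I)\psi$ from the other batches are independent and centered, with variances at most $C\|w^i\|^2/\log m_i$. Lemma A.3 therefore gives

$$\|w'R\|_{L^2}\le C\sum_im_i^{-\eta/5}\|w^i\|+C\Bigl\{\sum_i\frac{\|w^i\|^2}{\log(1+m_i)}\Bigr\}^{1/2}.$$

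By the Cauchy–Schwarz inequality and the geometric decay of $m_i$, the first sum is at most a constant times the second term.

List the observations from the last batch to the first. Those in batch $i$ occupy positions at most $m_i$. By rearrangement, the expression in braces is at most $[w]^2$.

Finally, for $t$ in a batch with $m_i\ge m_0$, (3) gives

$$(Hw)_t^2\le(P_J)_{tt}\|w^i\|^2/f_0^2\le C\|w^i\|^2/\log(1+m_i)\le C[w]^2 .\qquad∎$$

### Proof of Remark 2

Take $p=1$, $X_t=1$, and $n$ points on a regular grid. With $\varepsilon=cn^{-s/d}$, every vector in $\{2\varepsilon,-\varepsilon\}^n$ equals $q_a$ for some $a\in\mathcal H$, as disjoint bump functions show.

Independently for each $t$, choose the density $g(y-2\varepsilon)$ or $2g\{2(y+\varepsilon)\}$ with equal probability. Under this prior, $n^{-1/2}\sum q_t\to\infty$ in probability when $s<d/2$.

The average of the two densities satisfies (C3) with quantile zero, because its distribution function at zero is $\tau-\varepsilon f_0+\varepsilon f_0$. The marginal law of the data is thus also a law in the model with $a=0$. Hence no statistic estimates $n^{-1/2}\sum q_t$ with uniformly bounded mean squared error. ∎

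### Proof of Theorem 2

*Upper bounds.* Differentiate the ratio in (5) along the segment from $a^\dagger$ to any $a\in\mathcal A$. This gives

$$T(a)-w'q_a\le T(a^\dagger)-w'q_{a^\dagger}=\frac{\sigma^2T(a^\dagger)}{\sigma^2+\|q_{a^\dagger}\|^2}=:b .$$

By symmetry, $|T(a)-w'q_a|\le b$. Direct calculation gives $b^2+\sigma^2\|w\|^2=\mathcal R_n^2$. Because $w'H\psi$ is centered with variance at most $\sigma^2\|w\|^2$, Theorem 1 yields

$$\|\widehat T-T(a)\|_{L^2}\le\mathcal R_n+C[w].$$

As $[w]\le2\mathcal R_n/\sigma$, the upper bound in (a) follows.

The functions $(u,x)\mapsto x'a(u)$, $a\in\mathcal H$, are uniformly bounded and equicontinuous. Under (8), an entry of $q_a$ that stays away from zero therefore forces $\|q_a\|\to\infty$. Consequently,

$$\sup_{a\in\mathcal H}\frac{\|q_a\|_\infty}{(\sigma^2+\|q_a\|^2)^{1/2}}\to0. \tag{A.9}$$

It follows that $\|w\|_\infty=o(\mathcal R_n)$, and so $[w]=o(\mathcal R_n)$. This proves the upper bound in (b).

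*Lower bounds.* Let $\phi$ be bounded and Lipschitz, vanish near zero, and satisfy

$$\int_{-\infty}^0\phi g=-f_0,\qquad\int_0^\infty\phi g=f_0 .$$

For small $|v|$, the density $g_v=g(1+v\phi)$ has $\tau$th quantile $v$ and satisfies (C3). Let $\mathcal I=\int\phi^2g$. By approximating the step function with values $-f_0/\tau$ and $f_0/(1-\tau)$, we can make $\mathcal I$ arbitrarily close to $1/\sigma^2$.

For (a), fix $\phi$ and give $Y_t$ the density $g_{q_t}$. Compare $a=0$ with $a=c\,a^\dagger/\max(1,\|q_{a^\dagger}\|)$. The chi-squared divergence between the two laws is at most $\exp(\mathcal Ic^2)-1$. Their values of $T$ differ by at least a constant times $\mathcal R_n$. For small $c$, Le Cam's two-point bound proves (a).

For (b), fix a large $M$ and put $\bar a=a^\dagger/\max\{1,\|q_{a^\dagger}\|/(M\sigma)\}$. Then $\|q_{\bar a}\|\le M\sigma$, and the ratio in (5) at $\bar a$ is at least $\mathcal R_n^2M^2/(1+M^2)$. By (A.9), $\|q_{\bar a}\|_\infty\to0$.

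Pass to a subsequence along which $\|q_{\bar a}\|\to v$. The experiments with $a=\theta\bar a$, $|\theta|\le1$, lie in the model for large $n$. Expanding $\sum_t\log\{1+\theta(q_{\bar a})_t\phi(Y_t)\}$ shows that they converge to a normal location experiment with information $\mathcal Iv^2$.

For a bounded normal mean, the minimax risk is at least $4/5$ of the minimax linear risk (Donoho, Liu, and MacGibbon 1990). Here the latter is $1/(1+\mathcal Iv^2)$. Estimators of $\theta$ may be truncated to $[-1,1]$. The asymptotic representation theorem (van der Vaart 1998, chap. 9) then gives

$$\liminf\frac{\mathcal M_n}{T(\bar a)^2}\ge\frac{4/5}{1+\mathcal Iv^2}.$$

Letting $\mathcal I\to1/\sigma^2$ and $M\to\infty$ proves (b). ∎

### Proof of Theorem 3

(a) The lower bound follows from the same two-point argument, with $n^{1/2}\|a\|_\mu$ in place of $\|q_a\|$. For the upper bound, we first show that

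$$V=\sup_{a\in\mathcal H}\bigl(n\|a\|_\mu^2-8\|q_a\|^2\bigr)_+\quad\text{satisfies}\quad EV\le C. \tag{A.10}$$

Draw $n$ independent pairs of independent points from $\mu$, and divide the $2n$ points into batches by Steps 1 and 2. Then select one point of each pair at random. The selected and unselected points form two independent samples from $\mu$. Let $Z$ be the diagonal indicator matrix of the selected points.

Consider a batch formed from $m$ points. Bernstein's inequality, applied to the pairs as in (A.1), gives $P_JZP_J\succeq P_J/4$ with probability at least $1-Cm^{-2}$. On that event, Lemma A.1(b) gives, within the batch and for all $a\in\mathcal H$,

$$\|q_a\|\le2\|Zq_a\|+3\|q_a-v_J\|,\qquad\text{so}\qquad\|q_a\|^2\le8\|Zq_a\|^2+Cm^{-\eta}.$$

Otherwise, and also in the final small sample, $\|q_a\|^2\le Cm$. The expected excesses have a bounded sum over the batches. Taking the conditional expectation over the unselected sample proves (A.10).

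Now $\sigma^2+n\|a\|_\mu^2\le(8+V/\sigma^2)(\sigma^2+\|q_a\|^2)$. Hence $E\mathcal R_n^2\le C\mathcal R_n^2(\mu)$. Apply Theorem 2(a) conditionally on the design.

(b) Let $N=\lfloor n/\ell\rfloor$. The law of the $N$ retained observations is within $N\beta(\ell)$ of the product law in total variation (Yu 1994). The risk is therefore at most

$$C\mathcal R_N^2(\mu)+4N\beta(\ell)\max_{a\in\mathcal A}T(a)^2 .$$

By definition, $\mathcal R_N^2(\mu)\le(n/N)\mathcal R_n^2(\mu)$ and $\max T(a)^2\le Cn\mathcal R_n^2(\mu)$. This proves (b).

(c) If $\|a\|_\mu=0$, then $\mathcal R_n(\mu)\ge|T(a)|$ for every $n$. Conversely, suppose that $\mathcal R_n(\mu)$ does not tend to zero. Then the maximizers have $\|a\|_\mu\to0$, while $|T(a)|$ stays away from zero. By compactness, some limit point has $\|a\|_\mu=0$ and $T(a)\ne0$. ∎

### Proof of Theorem 4

Suppose that, for some $\vartheta>2$ and all small $\varepsilon$,

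$$\inf\{\|a\|_\mu^2:a\in\mathcal H,\ T(a)\ge\varepsilon\}\asymp\varepsilon^\vartheta. \tag{A.11}$$

Maximizing $\varepsilon^2/(1+n\varepsilon^\vartheta)$ then gives $\mathcal R_n(\mu)\asymp n^{-1/\vartheta}$. It remains to find $\vartheta$. Put $h=\varepsilon^{1/s}$ and $\varphi_h(u)=\varphi\{(u-u_0)/h\}$, where $\varphi$ is a smooth bump function with $\varphi(0)=1$.

We use the following fact. Let $\|v\|_s\le C$ and $|v(u_0)|\ge c\varepsilon$. Let $M\ge c\varepsilon$ be the maximum of $|v|$ on the cube of side $h$ centered at $u_0$. The rescaled function $v(u_0+h\,\cdot)$ has top-order Hölder constant $O(\varepsilon)$. By interpolation, its full Hölder norm is $O(M)$. Thus, on some subcube $Q$ of side $ch$,

$$|v|\ge M/2,\qquad|v(u)-v(u')|\le CM(\|u-u'\|/h)^{\min(s,1)}. \tag{A.12}$$

*Example 1.* If $T(a)\ge\varepsilon$, then $|(\Gamma a)_j(u_0)|\ge c\varepsilon$ for some $j$ with $\kappa_j\le\kappa$. By (A.12), $\|a\|_\mu^2\ge c\varepsilon^2h^{2\kappa+d}$. This order is attained when $\Gamma a$ is a multiple of $\varepsilon\varphi_h$ in a coordinate that defines $\kappa$, and is zero in the others. Hence $\vartheta=2+(2\kappa+d)/s$.

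*Example 2.* Let $a_2(u_0)\ge\varepsilon$, and apply (A.12) to $a_2$. Put $\delta=c_1\varepsilon^{1/(s-\nu)}$, so that $\delta/h\to0$.

Consider a subcube of $Q$ with side $\delta$ and center $u_*$. Write $x=\pi+\tilde x$ there, where $\pi$ is a Taylor polynomial of degree less than $\nu$ and $|\tilde x|\le C\delta^\nu$. Then

$$a_1+a_2x=(a_1+a_2\pi)+a_2(u_*)\tilde x+\{a_2-a_2(u_*)\}\tilde x .$$

The first term is within $C\delta^s$ of a polynomial of degree less than $s$. By (7) and (A.12), the root mean square of $a_1+a_2x$ on the subcube is at least

$$cM\delta^\nu-C\delta^s-CM(\delta/h)^{\min(s,1)}\delta^\nu .$$

For small $c_1$ and $\varepsilon$, this is at least $c\varepsilon\delta^\nu$. Summing over disjoint subcubes gives $\|a\|_\mu^2\ge c\varepsilon^2\delta^{2\nu}h^d$.

For the reverse inequality, extend $x$ to $\mathbb R^d$ and smooth it at scale $\delta$ with a kernel having enough vanishing moments. The result $x_\delta$ satisfies $\|x-x_\delta\|_\infty\le C\delta^\nu$ and $\|x_\delta\|_s\le C\delta^{\nu-s}\le C/\varepsilon$.

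Take $a_2=c\varepsilon\varphi_h$ and $a_1=-a_2x_\delta$. The product inequality

$$\|vv'\|_s\le C(\|v\|_\infty\|v'\|_s+\|v\|_s\|v'\|_\infty)$$

shows that $a\in\mathcal H$ for small $c$. Also, $T(a)=c\varepsilon$ and $\|a\|_\mu^2\le C\varepsilon^2\delta^{2\nu}h^d$. Hence $\vartheta=2s/(s-\nu)+d/s$.

Finally, we verify (7) for the Weierstrass function. Take an even, smooth, compactly supported function of one variable that is orthogonal to polynomials of degree less than $s$, but not to the cosine. Rescale it by $B^j$, with $j$ the smallest positive integer for which it fits inside the cube when centered at a maximum of $\cos(B^ju_1)$. In its inner product with the series, the terms of index other than $j$ contribute a fraction $O(B^{-\nu}+B^{\nu-s})$ of the $j$th term. For large $B$, the Cauchy–Schwarz inequality gives (7). ∎

### Proof of Theorem 5

Take $a=0$ for the first law and $a=(-cx,c)'$ for the second, with $c>0$ small. In both, let $Y_t$ have the conditional density $g_{q_t}$ from the proof of Theorem 2. Under the second law, $q_t=c|U_t-u_0|^\kappa S_t$, which is $O(h^\kappa)$ in the window. Pass to a subsequence along which $nh^{2s+1}$ is either bounded or tends to infinity.

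In the first case, $nh^{2\kappa+1}\to0$. The chi-squared divergence between the two laws of the observations in the window is at most $\exp(Cnh^{2\kappa+1})-1$, which tends to zero. The estimator therefore cannot converge to $0$ under the first law and to $c$ under the second.

In the second case, put $v=(U_t-u_0)/h$ and express the fit in the regressors $v^i$ and $v^iX_{t2}/h^s$, $0\le i\le r$. In the window,

$$X_{t2}/h^s=v_+^s/2+O(h^{\kappa-s}).$$

The functions $v^i$ and $v^iv_+^s$ are linearly independent on every neighborhood of zero. Thus the regressors are bounded, and their kernel-weighted second moment matrix, divided by $h$, has a positive definite limit.

Under the second law, let $Q(\theta)$ be the loss (9) in these coordinates, minus its value at zero. As in Lemma A.2, for small $\|\theta\|$,

$$EQ(\theta)\ge nh\,(c'\|\theta\|^2-Ch^\kappa\|\theta\|).$$

For every $\varrho>0$, symmetrization and contraction give

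$$E\sup_{\|\theta\|\le\varrho}|Q(\theta)-EQ(\theta)|\le C\varrho\,(nh)^{1/2}.$$

By convexity, every minimizer is $O_p\{h^\kappa+(nh)^{-1/2}\}=o_p(h^s)$. The coefficient of $X_{t2}/h^s$ is $h^s\widehat a_2(u_0)$. Hence $\widehat a_2(u_0)\to0$ in probability, whereas $a_2(u_0)=c$. ∎
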